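# A Direct Proof of the Increasing-Along-Rays Theorem for Set-Valued Minty Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca proved that, for a set-valued function on a convex set with finite and radially lower semicontinuous scalarizations, a point solves the scalarized Minty variational inequality exactly when the scalarizations increase along the rays from that point, which is then a minimizer. We prove this theorem by taking the least element of one set of real numbers, a device from the classical theory of Dini derivatives. Neither a mean value inequality nor the Weierstrass theorem is used. The same argument admits infinite values and needs lower semicontinuity only from the right along each ray, a condition which is also necessary for monotonicity. For functions with convex, weakly compact values in a locally convex space and radially lower semicontinuous linear scalarizations, we also recover the application to $a$-minimizers.

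*2020 Mathematics Subject Classification:* 49J40, 49J53, 90C29, 26A48.

*Keywords:* Minty variational inequalities, set-valued optimization, increasing-along-rays property, Dini derivatives.

## 1. Introduction

A variational inequality (VI) of Minty type [8] tests a candidate solution against every feasible point. When the inequality is built from the derivative of a function, it therefore carries global information about that function. In [1] Crespi, Ginchev and Rocca showed that, for a radially lower semicontinuous (l.s.c.) real function, solving the VI is equivalent to the increasing-along-rays (IAR) property. They treated vector functions in [2] and set-valued functions in [3]. The main result of [3], its Theorem 3.2, follows by applying the scalar theorem of [1] to a family of scalarizations. All its analytic content thus lies in that scalar theorem.

The usual route to the scalar theorem passes through a mean value inequality of the type due to Diewert [5]. The shortest version known to us is given by Lassonde [7] for a variant in Banach spaces. It relies on the mean value inequality in [6, Lemma 3.1], which is obtained by minimizing a l.s.c. function on a compact interval. For scalarizations with infinite values, Crespi, Hamel and Schrage [4, Theorem 4.2] extend Diewert's theorem through a distinction of cases.

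The present note avoids this route. If a scalarization fails to increase along a ray, we draw a slightly descending line and take the first point at which the function lies on or below it. At that point the VI fails. The device is classical: we take it from the proof of Zygmund's monotonicity criterion, see Saks [10, Ch. VI, §7], where one-sided semicontinuity also appears. We claim no new fact about functions of one variable. Our contribution is the resulting self-contained proof of the theorem of [3], which has fewer ingredients and needs weaker hypotheses.

Sec. 2 fixes the notation and states two theorems of [3]. Sec. 3 proves the main one. Sec. 4 derives the other, which concerns $a$-minimizers.

## 2. Notation and Setting

Throughout, $K$ is a convex subset of a real linear space $X$, a point $x^0\in K$ is fixed, and $Y$ is a real topological vector space. By $F:K\rightsquigarrow Y$ we denote a set-valued function (svf) with nonempty values. The word *increasing* means nondecreasing.

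Let $\phi:K\to\overline{\mathbb R}=[-\infty,+\infty]$. For $u\in X$, its restriction to the ray with direction $u$ is
$$
g(t)=\phi(x^0+tu),\qquad t\in I_u=\{t\ge 0\mid x^0+tu\in K\}. \tag{1}
$$
The set $I_u$ is an interval containing $0$. We write $\phi\in\mathrm{IAR}(K,x^0)$ when every restriction (1) is increasing, and call $\phi$ *radially l.s.c.* when every restriction is l.s.c. We call $\phi$ *radially right l.s.c.* when every restriction has the weaker property
$$
g(t)\le\liminf_n g(t_n)\quad\text{whenever } t,t_n\in I_u,\ \ t_n\ge t,\ \ t_n\to t .
$$
The lower Dini derivative at $x\in K$ towards $x^0$ is
$$
\phi'(x,x^0-x)=\liminf_{s\to0^+}\frac{\phi(x+s(x^0-x))-\phi(x)}{s}, \tag{2}
$$
where the difference of two equal infinities is taken to be $0$.

Let $\Xi$ be any set of functions $\xi:Y\to\mathbb R$. As in [3], the *scalarizations* of $F$ are
$$
\phi_\xi(x)=\sup_{y^0\in F(x^0)}\ \inf_{y\in F(x)}\xi(y-y^0),\qquad \xi\in\Xi, \tag{3}
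$$
and the associated system of Minty VI is
$$
\phi_\xi'(x,x^0-x)\le0,\qquad x\in K,\ \ \xi\in\Xi. \tag{4}
$$
The notation $F\in\Xi\text{-IAR}(K,x^0)$ means that every $\phi_\xi$ belongs to $\mathrm{IAR}(K,x^0)$. The point $x^0$ is a *set $\Xi$-minimizer* of $F$ if it minimizes every $\phi_\xi$ on $K$. If in addition $y^0\in F(x^0)$ satisfies
$$
\inf_{y\in F(x^0)}\xi(y-y^0)=\phi_\xi(x^0),\qquad \xi\in\Xi, \tag{5}
$$
then $(x^0,y^0)$ is a *point $\Xi$-minimizer*.

**Theorem 2.1.** [3, Theorem 3.2] *Suppose that all the functions $\phi_\xi$, $\xi\in\Xi$, are finite and radially l.s.c. Then $x^0$ solves (4) if and only if $F\in\Xi\text{-IAR}(K,x^0)$. A solution $x^0$ is a set $\Xi$-minimizer of $F$, and if $F(x^0)=\{y^0\}$, then $(x^0,y^0)$ is a point $\Xi$-minimizer.*

The second theorem concerns a VI stated without scalarization. Let $C\subset Y$ be a closed convex cone, and let $C'$ be the set of continuous linear functionals which are nonnegative on $C$. The point $x^0$ is a *set $a$-minimizer* if $F(K)\subset F(x^0)+C$. A pair $(x^0,y^0)$ with $y^0\in F(x^0)$ is an *$a$-minimizer* if $F(K)\subset y^0+C$.

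For $y\in F(x)$, the derivative $F'(x,y;v)$ is the set of limits of nets $(y_i-y)/s_i$ with $s_i\to0^+$ and $y_i\in F(x+s_iv)$. Everything below remains valid if only sequences are admitted. The set-valued VI is
$$
F'(x,y;x^0-x)\cap(-C)\ne\emptyset,\qquad x\in K,\ \ y\in F(x). \tag{6}
$$

**Theorem 2.2.** [3, Theorem 2.2] *Let $Y$ be locally convex and let the values of $F$ be convex and weakly compact. Suppose that $m_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$ is radially l.s.c. for every $\xi\in C'$. If $x^0$ solves (6), then*
$$
F(x^0+bu)\subset F(x^0+au)+C\quad\text{for all } u\in X \text{ and all } a<b \text{ in } I_u. \tag{7}
$$
*Hence $x^0$ is a set $a$-minimizer, and if $F(x^0)=\{y^0\}$, then $(x^0,y^0)$ is an $a$-minimizer.*

In [3] the functions $m_\xi$ are assumed l.s.c. For any vector topology on $X$ this implies the radial assumption made here.

## 3. The Approach Through a First Crossing

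Radially l.s.c. functions are radially right l.s.c., so the next statement contains Theorem 2.1. The scalarizations may now take the values $\pm\infty$.

**Theorem 3.1.** *Let $K$ be convex, $x^0\in K$, $F:K\rightsquigarrow Y$ a svf, and $\Xi$ a set of real functions on $Y$. Then $F\in\Xi\text{-IAR}(K,x^0)$ if and only if $x^0$ solves (4) and every $\phi_\xi$ is radially right l.s.c. In this case $x^0$ is a set $\Xi$-minimizer of $F$, and if $F(x^0)=\{y^0\}$, then $(x^0,y^0)$ is a point $\Xi$-minimizer.*

*Proof.* Let $x^0$ solve (4) and let every $\phi_\xi$ be radially right l.s.c. Suppose that a restriction $g(t)=\phi_\xi(x^0+tu)$ has $g(a)>g(b)$ for some $a<b$ in $I_u$. Choose $r\in\mathbb R$ and $\varepsilon>0$ with $g(b)+\varepsilon b\le r<g(a)$. The set
$$
S=\{t\in[a,b]\mid g(t)+\varepsilon t\le r\}
$$
contains $b$ but not $a$. By right lower semicontinuity it contains $c=\inf S$, so $c>a\ge0$. For all small $s>0$ the number $c-sc$ lies in $[a,c)$, hence outside $S$, and therefore
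$$
g(c-sc)+\varepsilon(c-sc)\;>\;r\;\ge\;g(c)+\varepsilon c. \tag{8}
$$
At $x=x^0+cu$ this gives
$$
\phi_\xi'(x,x^0-x)=\liminf_{s\to0^+}\frac{g(c-sc)-g(c)}{s}\ge\varepsilon c>0,
$$
contrary to (4). Thus $F\in\Xi\text{-IAR}(K,x^0)$.

Conversely, let all the restrictions $g$ be increasing. They are right l.s.c., since $t_n\ge t$ gives $g(t_n)\ge g(t)$. For $x\in K$ and $u=x-x^0$, the numerator in (2) is $g(1-s)-g(1)\le0$, which proves (4). Moreover $\phi_\xi(x^0)=g(0)\le g(1)=\phi_\xi(x)$, so $x^0$ is a set $\Xi$-minimizer. If $F(x^0)=\{y^0\}$, both sides of (5) equal $\xi(0)$. ■

*Remark 3.1.* Infinite values need no separate treatment. Indeed, (8) forces $g(c-sc)>-\infty$ and $g(c)<+\infty$, so their difference is never indeterminate. The convention following (2) serves only in the converse part. Also, convexity of $K$ is used only to ensure that each $I_u$ is an interval, so it suffices that $K$ be star-shaped at $x^0$.

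*Remark 3.2.* The proof through [6, 7] has three stages. The Weierstrass theorem supplies a minimizer of an affine perturbation of the function on a segment. The mean value inequality is deduced at a minimizer chosen away from one endpoint. Finally, the direction of the segment is rescaled to the direction $x^0-x$ of the VI. That proof is already short, and ours shares with it the affine perturbation. Here, however, the three stages are replaced by the choice $c=\inf S$ and the inequality (8), and no auxiliary result is invoked.

The existence of $\inf S$ is the only use of the completeness of $\mathbb R$, and some such use is unavoidable. On the rational points of $[0,2]$, the function equal to $1$ for $t^2<2$ and to $0$ otherwise is continuous and has zero derivative, yet it is not increasing.

The following example clarifies the role of semicontinuity.

*Example 3.1.* Let $X=Y=\mathbb R$, $K=[0,1]$, $x^0=0$ and $F(x)=\{f(x)\}$, and let $\Xi$ consist of the identity. The only scalarization is $f-f(0)$.

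(i) Let $f=1$ on $[0,1/2]$ and $f=0$ on $(1/2,1]$. All the derivatives in (4) vanish, but $f$ is not increasing and $x^0$ is not a minimizer. Hence right lower semicontinuity cannot be omitted from Theorem 3.1.

(ii) Let $f=0$ on $[0,1/2)$ and $f=1$ on $[1/2,1]$. The equivalent conditions of Theorem 3.1 hold. Theorem 2.1 does not apply, since $f$ is not l.s.c.

(iii) Let $f(x)=-1/(1-x)$ for $x<1$ and $f(1)=-2$. Then $f$ is right l.s.c. and $f(0)>f(1)$. The proof above, with $a=0$ and $b=1$, finds a point where (4) fails, although no affine perturbation of $f$ has a minimum on $[0,1]$.

## 4. Application to $a$-Minimizers

In this section $Y$ is locally convex, $C\subset Y$ is a closed convex cone, $F$ has convex and weakly compact values, and $\Xi=C'$. The passage from Theorem 3.1 to Theorem 2.2 condenses the reasoning of [3, Sec. 4]. We use the separation theorem [9, Theorem 3.4]: if $A$ is a nonempty closed convex subset of a locally convex space and $y\notin A$, then some continuous linear functional $\xi$ satisfies $\langle\xi,y\rangle<\inf_{w\in A}\langle\xi,w\rangle$.

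Formula (3) now reads $\phi_\xi=m_\xi-m_\xi(x^0)$. Furthermore,
$$
F(x)+C=\{y\in Y\mid \langle\xi,y\rangle\ge m_\xi(x)\ \text{ for all }\xi\in C'\}. \tag{9}
$$
The inclusion $\subset$ is clear. For the other one, note that $F(x)+C$ is convex, and that it is closed as the sum of a weakly compact set and a weakly closed set. A point $y$ outside it can be separated from it by some $\xi$ as above. This $\xi$ is bounded below on the cone $C$, so $\xi\in C'$, and $\langle\xi,y\rangle<m_\xi(x)$.

**Corollary 4.1.** *Under the assumptions of this section, (7) holds if and only if $x^0$ solves (4) and every $m_\xi$, $\xi\in C'$, is radially right l.s.c.*

*Proof.* By (9), the inclusion in (7) means that $m_\xi(x^0+bu)\ge m_\xi(x^0+au)$ for all $\xi\in C'$. So (7) is the property $F\in\Xi\text{-IAR}(K,x^0)$, and Theorem 3.1 applies. ■

*Proof of Theorem 2.2.* Given $x\in K$ and $\xi\in C'$, choose $y\in F(x)$ with $\langle\xi,y\rangle=m_\xi(x)$. By (6) there are $s_i\to0^+$ and $y_i\in F(x+s_i(x^0-x))$ such that $(y_i-y)/s_i\to z\in-C$. Then
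$$
\frac{m_\xi(x+s_i(x^0-x))-m_\xi(x)}{s_i}\le\Big\langle\xi,\frac{y_i-y}{s_i}\Big\rangle\longrightarrow\langle\xi,z\rangle\le0 .
$$
Hence $x^0$ solves (4), and Corollary 4.1 yields (7). Taking $u=x-x^0$, $a=0$ and $b=1$, we obtain $F(x)\subset F(x^0)+C$ for every $x\in K$, which gives both assertions on minimizers. ■

The proof shows that in Theorem 2.2, too, it is enough for the functions $m_\xi$ to be radially right l.s.c.
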